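# Sharp and Consistent Bounds for Confounded Infinite-Horizon Policy Evaluation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When logged decisions depend on a hidden variable, the long-run value of a new policy can in general only be bounded. The main result of Kallus and Zhou (2020) is that, under a sensitivity model, the compatible values fill a closed interval whose endpoints are consistently estimated by plug-in. We give a short proof of both assertions from the definitions. A confounder writes the observed one-step law as a mixture of points of a polytope, so the compatible transition matrices form a slice of a convex hull. This gives sharpness. Contracting a mixture slightly toward its mean and then translating it gives consistency. The argument needs no discretization, no perturbation theory for linear systems, and no interior-point condition.

## 1 Introduction

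Sequential decision policies in medicine and similar fields must often be assessed from historical records. Those records may omit information that influenced both the decisions and their consequences. Many environments then explain the same data, and they disagree about the value of a new policy.

Kallus and Zhou [7] study this problem for the long-run average reward. Their main result has two parts. The Sharpness theorem says that the values compatible with the data form a closed interval. The Consistency theorem says that the endpoints computed from an estimate of the observed distribution converge to the true endpoints.

Their argument passes through an estimating equation, a reparametrization of the inverse propensities, two occupancy polytopes, and a feasibility linear program. For consistency, it then covers the density ratios by a net, applies Robinson's stability theorem [13] at each net point under a regularity assumption, and controls three error terms.

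In this work, we prove both theorems without these steps. We take as the unknown the joint law of the action and next state given the confounder. In these coordinates the sensitivity model is a polytope with fixed constraint normals, and the observed law is the mean of a mixture. One affine map then turns a model for the true data into a model for nearby data.

We make three contributions. First, we describe the identified set exactly, for a general confounder and any finite number of actions. Second, we deduce both theorems using only Carathéodory's theorem and elementary facts about convex sets and finite Markov chains. The complete proofs are in Appendices A and B and use no result of [7]. Third, we show by example that the feasibility program of [7], as printed, accepts ratios outside the identified set. The two theorems concern the identified set itself, so they survive this.

## 2 Problem setup

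We work in the tabular setting of [7]. The observed state $s$ and the action $a$ lie in finite sets $\mathcal S$ and $\mathcal A$. A *model* consists of a measurable space $\mathcal U$ of hidden states, a transition kernel $P(k,du'\mid j,u,a)$ on $\mathcal S\times\mathcal U$, and a behavior policy $\pi_b(a\mid j,u)$. We write $P(k\mid j,u,a)$ for the law of the next observed state. The evaluation policy $\pi_e(a\mid j)$ and the reward vector $\Phi\in\mathbb R^{\mathcal S}$ are known and fixed.

**Assumption 1 (Ergodicity).** The chains on $\mathcal S\times\mathcal U$ under $\pi_b$ and $\pi_e$ are positive Harris recurrent. That is, each has a unique invariant probability law, denoted $\rho_b$ and $\rho_e$, and from any starting point it almost surely visits any given set of positive invariant measure.

Periodicity and transient states are allowed. The value of $\pi_e$ is $R_e=\mathbb E_{\rho_e}[\Phi(s)]$.

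We observe the stationary law $p(j,a,k)$ of $(s,a,s')$ under $\pi_b$. Put
$$
p(j)=\sum_{a,k}p(j,a,k),\qquad q(a,k\mid j)=\frac{p(j,a,k)}{p(j)},\qquad q(a\mid j)=\sum_k q(a,k\mid j).
$$
We take $p(j)>0$ for all $j$, as is needed to define the density ratios of [7]. Distributions on $\mathcal S$ are row vectors.

## 3 Off-policy evaluation with a hidden confounder

### 3.1 Restriction on the confounder

**Assumption 2 (Memoryless confounding).** The stationary density ratio depends only on the observed state: $\rho_e(j,du)=w(j)\,\rho_b(j,du)$ for some $w\in\mathbb R^{\mathcal S}$.

Under this assumption, $R_e=\mathbb E[w(s)\Phi(s)]=\sum_jp(j)w(j)\Phi(j)$. We do not assume that hidden states are independent over time.

### 3.2 Sensitivity model

Given bounds $0<l\le m<\infty$, we require
$$
l(a\mid j)\le \pi_b(a\mid j,u)^{-1}\le m(a\mid j)\qquad\text{for all }j,u,a. \tag{1}
$$
The marginal sensitivity model [15] with parameter $\Gamma\ge1$ is the case
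$$
l(a\mid j)=1+\Gamma^{-1}\big(q(a\mid j)^{-1}-1\big),\qquad m(a\mid j)=1+\Gamma\big(q(a\mid j)^{-1}-1\big). \tag{2}
$$

### 3.3 The partially identified set

A model is *compatible* with $(p,l,m)$ if it satisfies Assumptions 1 and 2 and (1), and its observed law is $p$. Let $\Theta=\Theta(p,l,m)$ be the set of ratios $w$ of compatible models. The bounds of [7] are
$$
\underline R_e=\inf_{w\in\Theta}\mathbb E[w(s)\Phi(s)],\qquad \overline R_e=\sup_{w\in\Theta}\mathbb E[w(s)\Phi(s)]. \tag{3}
$$
Throughout, the population data come from a compatible model, so $\Theta\neq\emptyset$.

## 4 Characterizing the identified set

**Confounding as a mixture.** For an array $x=(x(a,k\mid j))$, write $x(a\mid j)=\sum_kx(a,k\mid j)$. The one-step laws allowed by (1) form the polytope
$$
D=\Big\{x\ge0:\ \sum_{a}x(a\mid j)=1,\ \ \frac1{m(a\mid j)}\le x(a\mid j)\le\frac1{l(a\mid j)}\ \text{ for all } j,a\Big\}.
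$$
If $x$ were unconfounded, switching to $\pi_e$ would give the stochastic matrix
$$
T(x)(j,k)=\sum_a\pi_e(a\mid j)\,\frac{x(a,k\mid j)}{x(a\mid j)}.
$$
The map $T$ does not depend on the data, and it is continuous wherever all $x(a\mid j)>0$. We average it over the finite mixtures with mean $q$:
$$
\mathcal K=\Big\{\sum_i\lambda_iT(x_i):\ \lambda\text{ a probability vector},\ x_i\in D,\ \sum_i\lambda_ix_i=q\Big\}. \tag{4}
$$
Equivalently, $\mathcal K=\{K:(q,K)\in\operatorname{conv}Z\}$, where $Z=\{(x,T(x)):x\in D\}$ is compact.

Carathéodory's theorem [14, Theorem 17.1] says that each point in the convex hull of a subset of $\mathbb R^d$ is a convex combination of $d+1$ points of that subset. Hence (4) needs only a fixed number $N$ of terms, depending on $|\mathcal S|$ and $|\mathcal A|$ alone. It follows that $\operatorname{conv}Z$ is compact, and so $\mathcal K$ is compact and convex.

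**Stationary distributions.** Let $G$ be the directed graph on $\mathcal S$ with an edge $j\to k$ when $\sum_a\pi_e(a\mid j)q(a,k\mid j)>0$. Let $\mathcal M$ be the set of stochastic matrices that are positive on every edge of $G$. Since $x(a\mid j)\le1$ on $D$, every $K\in\mathcal K$ satisfies
$$
K(j,k)\ge\sum_a\pi_e(a\mid j)\,q(a,k\mid j). \tag{5}
$$
In particular, $\mathcal K\subseteq\mathcal M$.

**Lemma 1.** *Some state $j_*$ is reachable in $G$ from every state. Each $K\in\mathcal M$ has a unique stationary distribution $\mu_K$, and $K\mapsto\mu_K$ is continuous on $\mathcal M$.*

**Proposition 1 (Mixture representation).** *We have $q\in D$ and*
$$
\Theta=\big\{\big(\mu_K(j)/p(j)\big)_{j\in\mathcal S}:\ K\in\mathcal K\big\}.
$$

In one direction, we condition on the hidden state. In the other, we let the hidden state be the index of a mixture component, redrawn at every step. The compatible values are therefore the image of $\mathcal K$ under the continuous map $K\mapsto\mu_K\Phi$, which gives the first theorem.

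**Theorem 1 (Sharpness).** *$\{\mathbb E[w(s)\Phi(s)]:w\in\Theta\}=[\underline R_e,\overline R_e]$. Moreover,*
$$
\underline R_e=\min_{K\in\mathcal K}\mu_K\Phi,\qquad \overline R_e=\max_{K\in\mathcal K}\mu_K\Phi. \tag{6}
$$

## 5 Consistency

Let $p_n$ be probability distributions on $\mathcal S\times\mathcal A\times\mathcal S$, and let $l_n,m_n$ be sensitivity bounds. These may be held fixed or computed from $p_n$ by (2). Define $q_n,D_n,\mathcal K_n,\Theta_n$ from $(p_n,l_n,m_n)$ as above.

**Theorem 2 (Consistency).** *Suppose $(p_n,l_n,m_n)\to(p,l,m)$.*

*(a) If the plug-in problems are feasible, meaning $\Theta_n\ne\emptyset$, then the bounds (3) computed from $(p_n,l_n,m_n)$ converge to $\underline R_e$ and $\overline R_e$.*

*(b) More generally, if $q_n\in D_n$ for large $n$, then the following extrema exist for large $n$ and converge:*
$$
\min_{K\in\mathcal K_n}\mu_K\Phi\to\underline R_e,\qquad \max_{K\in\mathcal K_n}\mu_K\Phi\to\overline R_e.
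$$

The proof has two steps. A limit of mixtures with means $q_n$ is a mixture with mean $q$. Conversely, the map $x\mapsto q_n+t_n(x-q)$, for suitable $t_n\to1$, takes a mixture in $D$ with mean $q$ to a nearby mixture in $D_n$ with mean $q_n$.

**Feasibility.** Part (a) is the Consistency theorem of [7]. Feasibility is implicit there, since otherwise the plug-in bounds are extrema over the empty set. Part (b) also covers raw trajectory frequencies. Their $s$ and $s'$ marginals usually differ by a boundary term, so they are not exactly the stationary law of any model.

The condition $q_n\in D_n$ says only that the estimated propensities obey their own sensitivity bounds. If it fails, no model satisfying those bounds reproduces $q_n$. It holds automatically when $l_n,m_n$ come from (2), including at $\Gamma=1$. In that case almost sure convergence of $p_n$ gives almost sure convergence of the bounds. By passing to subsequences, the same is true for convergence in probability.

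## 6 Illustrative example

This section explains why we avoid the feasibility program of [7]. It is not used in the proofs.

Proposition 2 of [7] accepts $w$ as a member of $\Theta$ when $\mathbb E[w(s)]=1$ and there are weights $g_k(a\mid j)\in[l(a\mid j),m(a\mid j)]$ with
$$
\sum_jp(j,a,k)\,g_k(a\mid j)=p(k\mid a),\qquad \sum_{j,a}p(j,a\mid k)\,w(j)\,\pi_e(a\mid j)\,g_k(a\mid j)=w(k) \tag{7}
$$
for all $a,k$.

Take $\mathcal S=\mathcal A=\{1,2\}$ and $p(j,a,k)=\frac14\mathbb I[k=a]$, so the action selects the next state. Let $\pi_e(1\mid j)=\frac34$, $\Phi=(1,0)^\top$, and $\Gamma=3$, which gives $l=\frac43$ and $m=4$. In (4), each component of positive weight vanishes when $k\ne a$. Thus $\mathcal K$ consists of one matrix, with both rows $(\frac34,\frac14)$. Hence $\Theta=\{(\frac32,\frac12)\}$ and $\underline R_e=\overline R_e=\frac34$.

However, (7) holds for $w=(\frac85,\frac25)$ with
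$$
g_1(1\mid1)=\tfrac{20}9,\quad g_1(1\mid2)=\tfrac{16}9,\quad g_2(2\mid1)=\tfrac43,\quad g_2(2\mid2)=\tfrac83,
$$
and all other weights equal to $2$. Indeed, the two displayed weights for each action sum to $4$, and
$$
\tfrac38\big(\tfrac85\cdot\tfrac{20}9+\tfrac25\cdot\tfrac{16}9\big)=\tfrac85,\qquad \tfrac18\big(\tfrac85\cdot\tfrac43+\tfrac25\cdot\tfrac83\big)=\tfrac25.
$$
The test therefore admits the impossible value $\frac45$, even with exact data. So convergence to the sharp bounds holds for problem (3), for which [7] states it, but can fail if (7) is used in place of (3).

**Remark.** Membership in $\Theta$ is still a linear feasibility problem. Given $x\in D$, keep its action probabilities and replace its transitions by a random deterministic rule $(j,a)\mapsto k$ drawn from those transitions. This preserves $(x,T(x))$ in expectation. For each rule, the corresponding points of $D$ form a polytope on which $T$ is constant. Hence $\operatorname{conv}Z$ and $\mathcal K$ are polytopes. By Proposition 1, $w\in\Theta$ exactly when $\mu=(w(j)p(j))_j$ is a probability vector with $\mu K=\mu$ for some $K\in\mathcal K$. The deterministic rules are the response types of Balke and Pearl [3].

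## 7 Related work, discussion, and conclusions

**Off-policy evaluation under confounding.** The model and both theorems are due to Kallus and Zhou [7], who build on the stationary density ratios of Liu et al. [12]. The closest precedent for our parametrization is Bruns-Smith [4]. For independent confounders and a finite horizon, that paper writes down the mixture equations and optimizes over models with a binary confounder. It also imposes the normalization $\sum_kq(a,k\mid j)g_k(a\mid j)=1$, which is absent from (7).

Kausik et al. [9] prove consistency of a finite-horizon lower bound by a Hausdorff-distance argument. They constrain transitions separately for each state and action. Bruns-Smith and Zhou [5] note that such sets are sharp with two actions and are a relaxation with more. Alvarez and Ferrando [1] obtain sharp finite-horizon bounds by a statewise construction, with no sensitivity parameter and a known observed law. These results do not cover (3), and we know of no proof of Theorems 1 and 2 besides the argument in [7].

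**Mixtures and convex envelopes.** Slicing the convex hull of a graph at a prescribed mean is a standard device in repeated games [2] and Bayesian persuasion [8]. Continuity of the resulting envelopes on a fixed polytope goes back to Gale, Klee and Rockafellar [6]; see also Laraki [11]. Our contraction is an elementary argument of that type, arranged so that the facets may move too. The formula for $\mu_K$ in Appendix A is a classical variant of the fundamental matrix [10]. We claim no novelty for these devices. Our contribution is the reduction of the two theorems to them.

**Conclusions and future work.** In the coordinates of (7), the data are coefficients of a bilinear system, which makes stability delicate. In (4), they only shift a mean and the right-hand sides of fixed linear inequalities. Our proof uses finite dimension, and we leave infinite observed state spaces open.

## Broader impact

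Bounds of this kind may inform whether a policy is tested on people. They are valid only under the stated assumptions, which observational data cannot fully verify. Consistency also gives no coverage guarantee at a fixed sample size.

---

**Outline of the appendix**

- Appendix A proves Lemma 1, Proposition 1, and Theorem 1.
- Appendix B proves Theorem 2.

## A Proofs: Partial identification

**Proof of Lemma 1.** Take a compatible model and a state $j_*$ with $\rho_e(s=j_*)>0$. Fix $j$ and run $\pi_e$ from the initial law $\rho_b(\cdot\mid s=j)$. With respect to the stationary behavior process, the first $t$ steps have density
$$
\frac{\mathbb I[s_0=j]}{p(j)}\prod_{r<t}\frac{\pi_e(a_r\mid s_r)}{\pi_b(a_r\mid s_r,u_r)}.
$$
So almost surely every step has $p(s_r,a_r,s_{r+1})>0$ and $\pi_e(a_r\mid s_r)>0$, and hence follows an edge of $G$. By Assumption 1 the process visits $j_*$. Thus $j_*$ is reachable from $j$ in $G$.

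Now let $\mu$ be any stationary distribution of $K\in\mathcal M$, and put $W=I-K+\mathbf 1\mathbf 1^\top$. Then $\mu W=\mathbf 1^\top$. If $Wh=0$, then $\mathbf 1^\top h=\mu Wh=0$, and so $Kh=h$. The set of maximizers of $h$ is then closed under following edges of $G$, so it contains $j_*$. The same holds for the minimizers. Hence $h$ is constant, and $\mathbf 1^\top h=0$ gives $h=0$. Therefore
$$
\mu=\mathbf 1^\top(I-K+\mathbf 1\mathbf 1^\top)^{-1},
$$
which proves uniqueness and continuity. ∎

**Proof of Proposition 1.**

*Step 1: From a model to a mixture.* Take a compatible model with ratio $w$. Draw $u_j\sim\rho_b(du\mid s=j)$ independently for each $j$, and define the random array
$$
X(a,k\mid j)=\pi_b(a\mid j,u_j)\,P(k\mid j,u_j,a).
$$
Then $X\in D$ by (1), and $\mathbb EX=q$. In particular $q\in D$.

The mean of $(X,T(X))$ lies in $\operatorname{conv}Z$, since that set is compact and convex. So $K=\mathbb E\,T(X)$ belongs to $\mathcal K$. The behavior probabilities cancel in $T(X)$, leaving
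$$
K(j,k)=\int\sum_a\pi_e(a\mid j)\,P(k\mid j,u,a)\,\rho_b(du\mid s=j).
$$
Put $\mu(j)=w(j)p(j)$. Assumption 2 says that $\rho_e(j,du)=\mu(j)\,\rho_b(du\mid s=j)$. Invariance of $\rho_e$, applied to the event $\{s=k\}$, therefore reads $\mu(k)=\sum_j\mu(j)K(j,k)$. By Lemma 1, $\mu=\mu_K$.

*Step 2: From a mixture to a model.* Let $K=\sum_i\lambda_iT(x_i)$ as in (4), with zero weights discarded. Let $\mathcal U$ be the set of indices, and define
$$
\pi_b(a\mid j,i)=x_i(a\mid j),\qquad P(k,i'\mid j,i,a)=\frac{x_i(a,k\mid j)}{x_i(a\mid j)}\,\lambda_{i'}.
$$
Condition (1) holds because $x_i\in D$.

From time $1$ onward, the hidden state is a fresh independent draw from $\lambda$. The observed state therefore moves by $K$ under $\pi_e$, and by $B(j,k)=\sum_aq(a,k\mid j)$ under $\pi_b$. Both matrices lie in $\mathcal M$, so under either policy $(j_*,1)$ is reachable from every state. Each of the two finite chains thus has a single recurrent class, which it enters almost surely. This gives Assumption 1.

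The two state marginals of the stationary law $p$ agree, so $\mu_B(j)=p(j)$. The invariant laws are therefore
$$
\rho_b(j,i)=p(j)\lambda_i,\qquad \rho_e(j,i)=\mu_K(j)\lambda_i.
$$
So Assumption 2 holds with $w(j)=\mu_K(j)/p(j)$. Finally, the observed law is $p(j)\sum_i\lambda_ix_i(a,k\mid j)=p(j,a,k)$, so the model is compatible. ∎

**Proof of Theorem 1.** By Proposition 1, the set of values is $\{\mu_K\Phi:K\in\mathcal K\}$. By Lemma 1, this is the image of a nonempty compact convex set under a continuous real function. It is therefore a compact interval, with endpoints (6). ∎

## B Proof of Theorem 2 (consistency)

For large $n$, all $p_n(j)$ are positive, and $q_n\to q$. If $\Theta_n\neq\emptyset$, then Proposition 1 and Theorem 1 apply to $(p_n,l_n,m_n)$. They show that $q_n\in D_n$ and that the plug-in bounds are the extrema in (b). So it suffices to prove (b). Replacing $\Phi$ by $-\Phi$, we need only treat the maximum.

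Put $f(K)=\mu_K\Phi$, which is continuous on $\mathcal M$. Inequality (5) for $q_n$ shows that $\mathcal K_n\subseteq\mathcal M$ for large $n$. The set $\mathcal K_n$ is compact and contains $T(q_n)$, so $v_n=\max_{\mathcal K_n}f$ exists.

*Step 1: $\limsup v_n\le\overline R_e$.* Write a maximizer as $K_n=\sum_{i=1}^N\lambda_i^nT(x_i^n)$, with $x_i^n\in D_n$ and $\sum_i\lambda_i^nx_i^n=q_n$. Pass to a subsequence along which $v_n$ tends to its upper limit, $\lambda^n\to\lambda$, and $x_i^n\to x_i$ for each $i$. The constraints pass to the limit, giving $x_i\in D$ and $\sum_i\lambda_ix_i=q$. Hence $K_n\to K=\sum_i\lambda_iT(x_i)\in\mathcal K$, and $v_n\to f(K)\le\overline R_e$ along this subsequence.

*Step 2: $\liminf v_n\ge\overline R_e$.* Let $H$ be the affine space of arrays with $\sum_{a,k}x(a,k\mid j)=1$ for all $j$. There is one fixed matrix $L$ such that
$$
D=\{x\in H:Lx\ge b\},\qquad D_n=\{x\in H:Lx\ge b_n\}.
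$$
The entries of $b$ are $0$, $1/m(a\mid j)$ and $-1/l(a\mid j)$, and likewise for $b_n$, so $b_n\to b$.

The slack vectors $\sigma=Lq-b$ and $\sigma_n=Lq_n-b_n$ are nonnegative, and $\sigma_n\to\sigma$. Set
$$
t_n=\min\big(\{1\}\cup\{\sigma_n(r)/\sigma(r):\sigma(r)>0\}\big).
$$
Then $t_n\ge0$ and $t_n\to1$. Also $\sigma_n\ge t_n\sigma$ in every coordinate, including those where $\sigma$ vanishes.

Let $K=\sum_i\lambda_iT(x_i)$, written as in (4), maximize $f$ over $\mathcal K$. Define
$$
x_i^n=q_n+t_n(x_i-q).
$$
These arrays lie in $H$, have mean $\sum_i\lambda_ix_i^n=q_n$, and satisfy
$$
Lx_i^n-b_n=(\sigma_n-t_n\sigma)+t_n(Lx_i-b)\ge0.
$$
Thus $K_n=\sum_i\lambda_iT(x_i^n)$ belongs to $\mathcal K_n$. Since $x_i^n\to x_i$, we have $K_n\to K$, and therefore $v_n\ge f(K_n)\to f(K)=\overline R_e$. ∎
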